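# Online Policy Selection with a Compressed Buffer: The Memory Threshold under Contractive Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based Adaptive Policy Selection (GAPS) tunes $d$ policy parameters on a system with $n$ states by carrying $n\times d$ sensitivity matrices between time steps. We determine how many bits must be carried. We assume smooth closed loops with contraction rate $\rho$, convex surrogate costs, parameters in the unit ball, and dimension-free bounds on derivatives. For randomized learners with $M\ge (n+d)\,\mathrm{polylog}(ndT)$ bits and horizon $T\ge(1+P)\,d\,\mathrm{polylog}(nd)$, the minimax dynamic regret against all comparators of path length $P$ is

$$\sqrt{(1+P)\,T\,(1+M^\star/M)},\qquad M^\star\asymp nd\cdot\exp\Big(-\sqrt{8\ln(1/\rho)\,\ln\max\{1,n/d\}}\Big),$$

up to factors polylogarithmic in $nd$. For $d\ge2$, every deterministic learner has worst-case regret $\Omega(2^{-M/(n(d-1))}T)$.

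## 1 MOTIVATION AND BACKGROUND

A learning-augmented controller must decide how far to trust its predictions, and the right level of trust changes over time. Lin et al. [8, 9] treat this as online policy selection. When the closed loop is contractive and the surrogate costs are convex, their algorithm GAPS has dynamic regret $O(\sqrt{(1+P)T})$ and needs derivatives only along the visited trajectory.

GAPS pays for this with a buffer. Without dynamics, online gradient descent stores just its $d$ parameters. With dynamics, a parameter affects costs that have not yet been revealed, so GAPS also stores the derivatives of the state with respect to recent parameters. Memoryless GAPS (M-GAPS) [10] merges these into one $n\times d$ matrix, as in real-time recurrent learning [15]. This matrix is still the size of $d$ copies of the state.

Randomized approximations of the matrix are well studied for recurrent networks [14]. Benzing et al. [4] give a minimum-variance compression step among Kronecker sums of a fixed format. Their result does not constrain other encodings, or learners that never form a gradient. Tight memory–regret tradeoffs are known for prediction with experts [12], where there are no dynamics to track. This leaves a basic question about the buffer:

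*How much must a controller remember about the effect of its past parameters, and how much does contraction allow it to forget?*

We answer it up to logarithmic factors for learners that have room for a state and a parameter. When $n\gg d$, a randomized learner needs asymptotically less memory than the sensitivity matrix occupies. The saving is smaller than any power of $n/d$, and we identify its exponent exactly. Deterministic learners get no such saving.

## 2 PROBLEM SETTING

The system is $x_{t+1}=g_t(x_t,u_t)\in\mathbb R^n$, with stage costs $f_t(x_t,u_t)$ and inputs $u_t=\pi_t(x_t,\theta_t)$ for $0\le t<T$, where $T\geq 2$. Parameters lie in the Euclidean unit ball $\Theta\subset\mathbb R^d$. The initial state and all functions are fixed before play. Write

$$\varphi_t(x,\theta)=g_t(x,\pi_t(x,\theta)),\qquad \ell_t(x,\theta)=f_t(x,\pi_t(x,\theta)).$$

Along a trajectory, put $A_t=\partial_x\varphi_t$, $B_t=\partial_\theta\varphi_t$, $a_t=\nabla_x\ell_t$ and $b_t=\nabla_\theta\ell_t$. The *surrogate cost* $F_t(\theta)$ is the cost at time $t$ when $\theta$ is used from time $0$. A parameter sequence is *slow* if each step has length at most $\varepsilon\in(0,2]$. For $\varepsilon=2$, every sequence is slow.

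**Assumption 2.1.** There are constants $L,C\ge1$ and $\rho\in(0,1)$, and a convex set $\mathcal X$ containing the trajectories of all slow sequences, such that:

1. The maps $\varphi_t,\ell_t$ are continuously differentiable. On $\mathcal X\times\Theta$, their four partial derivatives have operator norm at most $L$ and are $L$-Lipschitz.
2. Along the trajectory of every slow sequence, $\|A_{t-1}\cdots A_s\|\le C\rho^{t-s}$.
3. Every $F_t$ is convex.

The second condition is the differential form of the contractive perturbation property in [9]. For $0\le P\le T$, the *dynamic regret* $R_P$ is the learner's total cost minus the infimum of the total cost over slow sequences with $\sum_t\|\theta^*_{t+1}-\theta^*_t\|\le P$.

**Definition 2.2.** An *$M$-bit learner* carries a string in $\{0,1\}^M$ between steps. At step $t$ it reads this string, the time and the exact state $x_t$, and chooses $\theta_t$. It then receives feedback and writes the next string. Within a step it may perform any Borel measurable computation. It knows $T$, $P$ and the constants above.

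Our algorithm uses only $(A_t,B_t,a_t,b_t)$ as feedback, together with fresh random coins. Our lower bounds allow the entire functions $g_t,\pi_t,f_t$ as feedback. The randomized lower bound also allows a random tape that can be reread for free.

Throughout, $\log x$ means $\max\{1,\ln x\}$. The notations $O(\cdot)$ and $\Omega(\cdot)$ hide dependence on $L,C,\rho,\varepsilon$ only.

## 3 APPROACH AND CONTRIBUTIONS

With buffer length $H$, the GAPS gradient is

$$G_t=b_t+\sum_{h=1}^{\min\{H,t\}}\big(A_{t-1}\cdots A_{t-h+1}B_{t-h}\big)^\top a_t. \tag{1}$$

A term with a longer lag $h$ is smaller, but it must pass through the memory more times. These two effects determine the threshold. Define

$$\kappa=\max\{1,n/d\},\qquad M_h=nd\,\rho^{2(h-1)}\kappa^{-1/h},\qquad M^\star=\max_{h\ge1}M_h,$$

and let $h^\star$ be a maximizer. The function $\ln M_h$ is concave in $h$. When $\kappa>1$, it peaks at $h_0=\sqrt{\ln\kappa/(2\ln(1/\rho))}$. Evaluating it at $h_0$ and at $\lfloor h_0\rfloor+1$ gives $h^\star\le h_0+1$ and

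$$1\le \frac{M^\star}{nd\,\exp\big(-\sqrt{8\ln(1/\rho)\ln\kappa}\,\big)}\le\rho^{-2}. \tag{2}$$

When $\kappa=1$, we have $h^\star=1$ and $M^\star=nd$.

Algorithm 1 estimates each term of (1) in a separate *slot*. A slot keeps a random subset of the columns and resamples their entries at each step. It stores fewer numbers than those columns contain, so its error can grow geometrically. We allow exactly as much growth as the lag can tolerate.

The sampling operator $\mathsf S_m$ acts on an $n\times d$ matrix $X\neq0$ as follows. Draw $m$ independent entries with probabilities

$$q_e=\tfrac12\Big(X_e^2/\|X\|_F^2+|X_e|/\textstyle\sum_{e'}|X_{e'}|\Big).$$

Round each sampled value $X_e/q_e$, without bias, to one of its neighbors in $\{0,\pm1,\pm2,\pm4,\dots\}$. Return the average of the $m$ resulting one-entry matrices. Set $\mathsf S_m(0)=0$. Such entrywise sampling goes back to [1, 7], and sampling inside the chain rule appears in [11].

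---

**Algorithm 1** GAPS with a resampled buffer

**Require:** Step size $\eta$ and sample budget $m$. Set $\theta_0=0$, $H=\lceil\ln T/\ln(1/\rho)\rceil$, and

$$m_h=\lceil m/h^3\rceil+\lceil16C^2h(n+d)\rceil,\qquad k_h=\min\Big\{d,\Big\lfloor \frac{m_h\kappa^{1/h}}{8C^2hn}\Big\rfloor\Big\}.$$

**for** $t=0,\dots,T-1$ **do**

1. Play $\theta_t$ and observe $A_t,B_t,a_t,b_t$.
2. Set $\hat G_t=b_t+\sum_h\rho^{h-1}(d/k_h)\,Z_{t,h}^\top a_t$, summing over the slots due at time $t$. Delete these slots.
3. Replace every remaining slot $Z_{t',h}$ by $\mathsf S_{m_h}(\rho^{-1}A_tZ_{t',h})$.
4. For each $h\le H$, draw a uniformly random $k_h$-subset $S$ of the columns. Create $Z_{t+h,h}=\mathsf S_{m_h}(B_t\Pi_S)$, due at time $t+h$, where $\Pi_S$ is the coordinate projection.
5. Let $\tilde G_t$ be the projection of $\hat G_t$ onto the ball of radius $\varepsilon/(2\eta)$.
6. Obtain $\theta_{t+1}$ by rounding the coordinates of $\Pi_\Theta(\theta_t-\eta\tilde G_t)$ toward zero, to multiples of $\varepsilon/(2T^2\sqrt d)$.

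**end for**

---

**Theorem 3.1.** *Suppose Assumption 2.1 holds. There is a constant $c_1=c_1(L,C,\rho,\varepsilon)$ such that, whenever $M\ge c_1(n+d)\log^4(ndT)$, Algorithm 1 with suitable $m,\eta$ is an $M$-bit learner satisfying*

$$\mathbb E R_P=O\Big(\sqrt{(1+P)T\big(1+M^\star\log^4(nd)/M\big)}\Big).$$

Sampling columns alone, and storing them in full, would give $nd$ in place of $M^\star$. The next theorem shows that no method improves on $M^\star$ by more than logarithmic factors.

**Theorem 3.2.** *Let $L=C=1$, $\varepsilon=2$, $\rho\in(0,1)$ and $T\ge(1+P)(h^\star+1)d$. For every randomized $M$-bit learner, there is an instance satisfying Assumption 2.1, with affine dynamics and linear costs, on which*

$$\mathbb E R_P=\Omega\bigg(\sqrt{(1+P)T}\,\Big(1+\frac1{h^\star}\sqrt{\frac{M^\star}{M+n+d}}\Big)\bigg).$$

Since $h^\star=O(\sqrt{\log\kappa})$, the two bounds match up to factors polylogarithmic in $nd$ wherever both apply. The lower bound covers learners that probe the system or try to store information in its state.

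The main step is an inequality for products of independent random orthogonal matrices (Lemma B.2). It bounds what can be learned about the input of the product from its output, given limited information about each factor. The closest problem we know is the estimation of $a^\top Uc$ for one orthogonal matrix $U$, for which Klauck and Lim [6] give a $\tilde O(\sqrt n)$-space algorithm and polynomial lower bounds. We need a sharp bound for any number of factors and $d$ input directions. Our proof reveals directions until little structure remains, an idea related to the conditioning arguments in [5, 13]. Using Fisher information to turn a bit budget into an estimation bound follows the approach of [2].

Two variations show where the threshold comes from.

**Corollary 3.3.** *Suppose additionally that each $A_t$ is independent of $(x,\theta)$ and known in advance. Then Theorem 3.1 holds for a modified algorithm with $d\min\{n,d\}$ in place of $M^\star$. Theorem 3.2 holds with the same replacement and with $1$ in place of $h^\star$.*

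This applies to MPC with confidence coefficients [8] when its system and cost matrices are known in advance and Assumption 2.1 holds on the parameter ball.

**Theorem 3.4.** *Let $d\ge2$. For every deterministic $M$-bit learner, there is an instance with linear dynamics and costs, satisfying Assumption 2.1 with $L=C=1$ and any $\rho$, on which*

$$R_0\ge\tfrac1{30}\,2^{-M/(n(d-1))}\,(T-1).$$

A deterministic learner therefore needs $\tfrac12n(d-1)\log_2T-O(nd)$ bits for regret $O(\sqrt T)$. Conversely, M-GAPS with rounded entries needs only $O(nd\log(ndT))$ bits (Appendix A). For $n\ge d\ge2$, the three thresholds are as follows, up to logarithmic factors and an additive $n+d$.

| Learner | Bits for regret $O(\sqrt T)$ |
|---|---|
| Deterministic | $nd$ |
| Randomized | $nd\,\exp\big(-\sqrt{8\ln(1/\rho)\ln(n/d)}\big)$ |
| Randomized, state Jacobians known in advance | $d^2$ |

For example, fix $\rho$, let $n=d^2$, and let $T$ be polynomial in $d$. Then there is a memory size $o(nd)$ at which Algorithm 1 has static regret $O(\sqrt T)$ and every deterministic learner has regret $\Omega(T)$.

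Our lower bounds concern the whole class in Assumption 2.1, and particular policy classes can be easier. We do not characterize memory below $(n+d)\log^4(ndT)$, or optimize the multiplicative constants as $\rho\to1$.

## A PROOF OF THEOREM 3.1

We first compare (1) with the surrogate gradient. The following is a summed version of the comparison in [9, Theorem 3.2], valid for any slow sequence.

**Lemma A.1.** *For a slow sequence of path length $\Delta$,*

$$\sum_t|\ell_t(x_t,\theta_t)-F_t(\theta_t)|=O(\Delta),\qquad \sum_t\|G_t-\nabla F_t(\theta_t)\|=O(\Delta+\rho^HT).$$

*Proof.* Fix $t$, and let $\hat x_s$ be the trajectory of the constant parameter $\theta_t$. Every convex combination of the two parameter sequences is slow. Differentiating along this segment gives

$$\|x_s-\hat x_s\|\le CL\sum_{j=1}^s\rho^{j-1}\|\theta_{s-j}-\theta_t\|.$$

Put $e_{t,i}=\|x_{t-i}-\hat x_{t-i}\|+\|\theta_{t-i}-\theta_t\|$ for $0\le i\le t$. Since $\sum_t\|\theta_{t-i}-\theta_t\|\le i\Delta$, we get $\sum_te_{t,i}=O((i+1)\Delta)$. The case $i=0$ proves the first claim.

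The gradient $\nabla F_t(\theta_t)$ is (1) evaluated on the constant trajectory, with all lags included. The two versions of $b_t$ differ by $O(e_{t,0})$. In the term of lag $h$, exchange the $h+1$ factors one at a time, from left to right. Each resulting difference has one factor of norm $O(e_{t,i})$. Its other state Jacobians form at most two runs, each from a single trajectory, of total length at least $h-2$. The term therefore changes by $O(\rho^h\sum_{i\le h}e_{t,i})$. Summing over $t$ and $h$ gives $O(\Delta)$. The omitted lags contribute $O(\rho^H)$ per step. ∎

**The sampling operator.** The rounded value of $X_e/q_e$ has square at most $1+4X_e^2/q_e^2$, and $X_e^2/q_e\le2\|X\|_F^2$. Hence $\mathsf S_m(X)$ is unbiased, is supported on the support of $X$, and satisfies

$$\operatorname{Var}\langle Q,\mathsf S_m(X)\rangle\le\frac{1+8\|X\|_F^2}{m}\sum_{e:X_e\ne0}Q_e^2 \tag{3}$$

for every matrix $Q$. Every rounded value, and thus also $\|\mathsf S_m(X)\|_F$, is at most $1+4\sqrt{nd}\,\|X\|_F$ in magnitude.

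Steps 5 and 6 make the played sequence slow for every outcome of the coins. Let $\mathcal F_t$ be generated by the coins of all slots due before $t$. A slot has no influence on play until it is due. Thus the trajectory and its derivatives through time $t$ are $\mathcal F_t$-measurable. The coins of the slots due at $t$ are independent of $\mathcal F_t$ and of one another.

**Lemma A.2.** *Given $\mathcal F_t$, the output of slot $(t,h)$ is unbiased for the lag-$h$ term of (1), and its second moment is $O(\rho^{2(h-1)}+hM_h/m_h)$.*

*Proof.* Condition on $\mathcal F_t$. Write $s=t-h$, $k=k_h$ and $\omega=\min\{n,d\}/d$. The successive contents $Z_i$ of the slot satisfy

$$X_1=B_s\Pi_S,\qquad Z_i=\mathsf S_{m_h}(X_i)=X_i+N_i,\qquad X_{i+1}=\rho^{-1}A_{s+i}Z_i.$$

The $N_i$ are martingale differences supported on the $k$ columns in $S$. Put $\Phi_{i,j}=\rho^{j-i}A_{s+i-1}\cdots A_{s+j}$, so that $\|\Phi_{i,j}\|\le C$ and

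$$X_i=\Phi_{i,1}X_1+\sum_{j<i}\Phi_{i,j}N_j.$$

Unbiasedness follows from $\mathbb E\Pi_S=(k/d)I$.

Let $\sigma_i=1+8\mathbb E\|X_i\|_F^2$. By (3), for every fixed $w\in\mathbb R^n$,

$$\mathbb E\|N_j\|_F^2\le nk\sigma_j/m_h,\qquad \mathbb E\|N_j^\top w\|^2\le k\|w\|^2\sigma_j/m_h.$$

Also $\mathbb E\|X_1\|_F^2\le L^2k\omega$. We have $k\omega\ge1$, because either $k=d$ or

$$k\ge \frac{m_h\kappa^{1/h}}{16C^2hn}\ge\frac{n+d}n. \tag{4}$$

Orthogonality of martingale differences now gives

$$\sigma_i\le9C^2L^2k\omega+\lambda\sum_{j<i}\sigma_j,\qquad \lambda=\frac{8C^2nk}{m_h}\le\frac{\kappa^{1/h}}h.$$

Therefore, for $i\le h$,

$$\sigma_i\le9C^2L^2k\omega(1+\lambda)^{h-1}\le9eC^2L^2k\omega\,\kappa^{1-1/h}.$$

Expanding $Z_h=X_h+N_h$ yields

$$\mathbb E\|Z_h^\top a_t\|^2=O\big(k/d+hk^2\omega\kappa^{1-1/h}/m_h\big).$$

Multiply by $\rho^{2(h-1)}(d/k)^2$. The claim follows from $d^2\omega\kappa=nd$ and from (4), which gives $d/k=O(1+hnd\kappa^{-1/h}/m_h)$. ∎

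**Memory.** The bound on rounded values shows that their exponents in a lag-$h$ slot are $O(h\log(nd))$. Each sample thus takes $O(\log(ndh))$ bits, including its position. At most $h$ slots of lag $h$ are alive at once. Including $\theta_t$, the memory used is

$$O\Big(d\log(dT)+\sum_{h\le H}h\,m_h\log(ndh)\Big)=O\big(m\log(nd)+(n+d)\log^4(ndT)\big).$$

We may therefore take $m$ to be a sufficiently small constant times $M/\log(nd)$.

**Second moment.** By (2), $M_h\le\rho^{h-1}M^\star$ once $h-1\ge\sqrt{8\ln\kappa/\ln(1/\rho)}$. Hence $\sum_hh^4M_h=O(M^\star\log^{5/2}\kappa)$. Since $\|G_t\|=O(1)$ and $m_h\ge m/h^3$, Lemma A.2 gives

$$\mathbb E[\hat G_t\mid\mathcal F_t]=G_t,\qquad \mathbb E\|\hat G_t\|^2\le V,\qquad 1\le V=O\big(1+M^\star\log^4(nd)/M\big).$$

**Regret.** Fix a comparator $\theta_t^*$. Rounding moves the parameter by at most $T^{-2}$, so the played path has expected length at most $\eta T\sqrt V+1$. Apply Lemma A.1 to both sequences and use convexity. The expected difference of their costs is at most

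$$\mathbb E\sum_t\langle\hat G_t,\theta_t-\theta_t^*\rangle+O(\eta T\sqrt V+P+1).$$

Clipping changes $\hat G_t$ by at most $2\eta\|\hat G_t\|^2/\varepsilon$. Nonexpansiveness of projection gives

$$\|\theta_{t+1}-\theta^*_{t+1}\|^2\le\|\theta_t-\theta_t^*\|^2-2\eta\langle\tilde G_t,\theta_t-\theta_t^*\rangle+\eta^2\|\hat G_t\|^2+4T^{-2}+4\|\theta^*_{t+1}-\theta^*_t\|,$$

where $\theta_T^*=\theta^*_{T-1}$. Summing, we obtain

$$\mathbb ER_P=O\big((1+P)/\eta+\eta TV+P+1\big).$$

Choose $\eta=\sqrt{(1+P)/(TV)}$ to finish the proof. ∎

**Upper bound in Corollary 3.3.** Store $Z=\mathsf S_{m_h}(B_{t-h})$ without updating it, and output $Z^\top(A_{t-1}\cdots A_{t-h+1})^\top a_t$. By (3), the variance is $O(\rho^{2(h-1)}d\min\{n,d\}/m_h)$. The rest of the proof is unchanged.

**Rounded M-GAPS.** Maintain $Y_{t+1}=A_tY_t+B_t$ from $Y_0=0$, rounding entries to precision $1/(ndT)$. By contraction, the entries are $O(1)$, and $b_t+Y_t^\top a_t$ is within $O(1/T)$ of (1) with all lags included. The regret argument above applies with $V=O(1)$.

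## B INFORMATION THROUGH A PRODUCT OF MATRICES

We write $\mathrm{KL}$ for relative entropy in nats, and $\mathrm O(N)$ for the orthogonal group.

**Lemma B.1.** *If $U\in\mathrm O(N)$ is random and $u$ is a fixed unit vector, then*

$$\|\mathbb EU\|_F^2\le\frac6N\mathrm{KL}(U\,\|\,\mathrm{Haar}),\qquad \|\mathbb EUu\|^2\le\frac6N\mathrm{KL}(Uu\,\|\,\mathrm{Uniform}).$$

*Proof.* A standard Gaussian matrix has polar decomposition $G=O|G|$, where $O$ is Haar and independent of $|G|$. By symmetry, $\mathbb E|G|=\alpha I$ for some $\alpha$. We have $\mathbb E\operatorname{tr}|G|^2=N^2$ and $\mathbb E\operatorname{tr}|G|^4=N^2(2N+1)\le3N^3$. Hölder's inequality then gives $\alpha^2\ge N/3$.

Since $\mathbb E[G\mid O]=\alpha O$, Jensen's inequality gives $\ln\mathbb Ee^{\langle Q,O\rangle}\le3\|Q\|_F^2/(2N)$. The variational formula for relative entropy implies

$$\langle Q,\mathbb EU\rangle\le\mathrm{KL}(U\,\|\,\mathrm{Haar})+3\|Q\|_F^2/(2N).$$

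Take $Q=(N/3)\mathbb EU$. For the second claim, apply the same formula to $Uu$, with $Q=(N/3)(\mathbb EUu)u^\top$. ∎

**Lemma B.2.** *Regard $\mathbb R^d$ as a subspace of $\mathbb R^D$, and put $\kappa=D/d$. Let $U_1,\dots,U_h\in\mathrm O(D)$ be independent, with $K=\sum_i\mathrm{KL}(U_i\|\mathrm{Haar})$. Fix $v\in\mathbb R^d$. Independently draw $\xi\sim N(v,I_d)$ and $z\sim N(0,I_D)$, and set*

$$U=U_h\cdots U_1,\qquad y=\sqrt\kappa\,U\xi+z.$$

*Then*

$$\mathbb E\big\|\mathbb E[\xi-v\mid y]\big\|^2\le12+120\,\kappa^{1/h}K/D.$$

*Proof.* The left side is at most $d$, so assume $d\ge12$ and $K<\infty$. Put $\delta=\kappa^{-1/h}$. We will reveal some information about the matrices, which can only increase the left side.

**Step 1: Pinning a direction.** We maintain subspaces $E_0,\dots,E_h$ of a common dimension $r$, initially zero. They satisfy $U_iE_{i-1}=E_i$, and the restriction of $U_i$ to $E_{i-1}$ has been revealed. Let $\mathcal F$ denote all revealed information.

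To *pin* a unit vector $u\in E_j^\perp$, reveal its orbit $(u_0,\dots,u_h)$, defined by $u_j=u$ and $u_i=U_iu_{i-1}$. Then add each $u_i$ to $E_i$. The choice of $u$ may depend on $\mathcal F$ and on independent coins.

Under the product Haar law, the residual maps $U_i:E_{i-1}^\perp\to E_i^\perp$ are independent and Haar given $\mathcal F$. To see this, reveal each orbit one map at a time, moving outward from level $j$. Conditioning a Haar isometry on one image or preimage leaves it Haar on the orthogonal complement.

The actual law has a density $\prod_ip_i(U_i)$ with respect to the product Haar law. By Bayes' rule, its conditional density is proportional to the same product. The residual maps therefore remain independent and absolutely continuous. We use these conditional densities to define jointly measurable versions of the conditional expectations below.

Let $K_{\mathcal F}$ be the sum of the relative entropies of the residual maps with respect to Haar measure. By the chain rule, pinning lowers its conditional expectation by the relative entropy of the orbit. Data processing and Lemma B.1 show that pinning $u\in E_{i-1}^\perp$ lowers it by at least

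$$\frac{D-r}6\big\|\mathbb E[U_iu\mid\mathcal F]\big\|^2. \tag{5}$$

**Step 2: Removing well-predicted directions.** For a unit vector $u\in E_{i-1}^\perp$, define

$$\bar U_i(u)=\mathbb E[U_i\mid\mathcal F,U_iu]\;\Pi_{(E_{i-1}+\mathbb Ru)^\perp},\qquad \Gamma_i(u)=\mathbb E\big[\|\bar U_i(u)\|^2\mid\mathcal F\big],$$

where the norm is the operator norm. Repeat the following round as long as $r<d/4$ and, for some $i\ge2$, the set $\{u:\Gamma_i(u)>\delta\}$ has positive spherical measure:

- Draw $u$ uniformly from this set and pin it.
- Pin a unit vector $u'\perp E_{i-1}+\mathbb Ru$ that maximizes $\|\bar U_i(u)u'\|$, where $E_{i-1}$ is the subspace at the start of the round.

By independence of the residual maps, the conditional mean of $U_iu'$ after the first pin is $\bar U_i(u)u'$. At that point the residual dimension is at least $D/2$. By (5), each round lowers the expectation of $K_{\mathcal F}$ by at least $D\delta/12$. The number of rounds is bounded and $K_{\mathcal F}\ge0$, so at termination

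$$\mathbb Er\le\frac{24K}{D\delta},\qquad \mathbb EK_{\mathcal F}\le K. \tag{6}$$

The final $\mathcal F$ is independent of $(\xi,z)$, and we condition on it from now on. If $r\ge d/4$, the quantity in the lemma is at most $d\le4r$. Otherwise,

$$\Gamma_i(u)\le\delta\quad\text{for almost every }u\text{ and all }i\ge2. \tag{7}$$

**Step 3: The remaining directions.** Suppose $r<d/4$. Let $W=\mathbb R^d\cap(E_0+\mathbb Rv)^\perp$, of dimension $p\ge d-r-1\ge8$. The vector $\zeta=\Pi_W\xi$ is a standard Gaussian in $W$. The component of $\xi-v$ orthogonal to $W$ contributes at most $d-p\le r+1$. It remains to bound $\mathbb E\|\mathbb E[\zeta\mid y]\|^2$.

Put $S=\|\zeta\|^2\Pi_W-\zeta\zeta^\top$. We have $S\zeta=0$, and the divergence of $S$ in $W$ is $-(p-1)\zeta$. For a smooth compactly supported function $\phi$, Gaussian integration by parts, first in $\zeta$ and then in $z$, gives

$$(p-1)\,\mathbb E[\zeta\phi(y)]=\sqrt\kappa\,\mathbb E[SU^\top\nabla\phi(y)]=\sqrt\kappa\,\mathbb E[SU^\top z\,\phi(y)].$$

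Consequently,

$$\mathbb E[\zeta\mid y]=\frac{\sqrt\kappa}{p-1}\,\mathbb E[SU^\top z\mid y]. \tag{8}$$

Let $u_0$ be the normalized projection of $\xi$ onto $E_0^\perp$, and let $u_0,\dots,u_h$ be its orbit. Let $\mathcal G$ be generated by $\xi$, $z$ and this orbit. Then $y$ is $\mathcal G$-measurable. The range of $S$ is orthogonal to $E_0$ and to $\xi$, hence also to $u_0$. The residual maps remain independent given $\mathcal G$, so

$$\mathbb E[US\mid\mathcal G]=\bar U_h\cdots\bar U_1S,\qquad \bar U_i:=\bar U_i(u_{i-1}).$$

Apply Jensen's inequality to (8), and integrate out $z$, which is independent of $\xi$ and the orbit. Since $\|S\|\le\|\zeta\|^2$,

$$\mathbb E\|\mathbb E[\zeta\mid y]\|^2\le\frac{\kappa}{(p-1)^2}\,\mathbb E\Big[\|\zeta\|^4\,\|\bar U_1\|_F^2\prod_{i=2}^h\|\bar U_i\|^2\Big]. \tag{9}$$

For $i\ge2$, the law of $u_{i-1}$ is absolutely continuous on its sphere. Also, $U_i$ is independent of $(\xi,u_0,\dots,u_{i-1})$. By (7), we can integrate out the factors $i=h,\dots,2$ in that order, gaining a factor $\delta$ each time.

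For the first factor, Lemma B.1 and the chain rule give

$$\mathbb E\big[\|\bar U_1\|_F^2\mid\xi\big]\le\frac{6K_{\mathcal F}}{D-r-1}\le\frac{12K_{\mathcal F}}D.$$

Finally, $\mathbb E\|\zeta\|^4=p(p+2)\le2(p-1)^2$. Thus (9) is at most $24\kappa\delta^{h-1}K_{\mathcal F}/D$.

In both cases, the conditional bound is at most $1+4r+24\kappa\delta^{h-1}K_{\mathcal F}/D$. Average over $\mathcal F$ using (6), and note that $\kappa\delta^{h-1}=1/\delta=\kappa^{1/h}$. ∎

## C PROOF OF THEOREM 3.2

Let $h\in\{1,h^\star\}$, so that $h=1$ when $n\le d$. Put $D=\max\{n,d\}$, which gives $\kappa=D/d$. Let $J:\mathbb R^D\to\mathbb R^n$ keep the first $n$ coordinates. We construct a random instance with $\pi_t(x,\theta)=\theta$. By averaging, it suffices to bound its expected regret for each fixed value of the learner's tape.

**The instance.** Use $k=1+\lfloor P/2\rfloor$ segments, each with $N=\lfloor T/(k(h+1))\rfloor\ge d$ episodes of length $h+1$. Leftover steps have zero dynamics and costs. Each segment has an independent hidden vector $v\sim N(0,\gamma^2I_d)$, with $\gamma$ chosen below. The comparator plays $v/\|v\|$ during that segment, so its path length is at most $P$.

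In each episode, independently draw Haar matrices $U_1,\dots,U_h\in\mathrm O(D)$ and vectors $w_1,\dots,w_h$ uniform in the unit ball of $\mathbb R^n$. Generate $\xi,z,y$ as in Lemma B.2, and set

$$c=\frac{Jy}{\sqrt n}\exp\Big(-\frac{\|Jy\|^2}{2n}\Big),\qquad\text{so that }\|c\|\le1.$$

Starting from $x=0$, the episode runs as follows.

| Step | Next state | Cost |
|---|---|---|
| $0$ | $JU_1\theta+w_1$ | $0$ |
| $i=1,\dots,h-1$ | $\rho U_{i+1}x+w_{i+1}$ | $0$ |
| $h$ | $0$ | $-\langle c,x\rangle$ |

Assumption 2.1 holds with $L=C=1$, and all states have norm at most $2/(1-\rho)$. Only the parameter at step $0$ affects the cost.

We analyze one segment, conditioning on all earlier segments.

**Step 1: Information in one episode.** Let $\tau_i$ be the pair consisting of the memory and the state after $i$ steps. Each $\tau_i$ is a function of $(\tau_{i-1},U_i,w_i)$. Given the transcript $\tau_{0:h}$, the matrices are therefore independent, and $U_i$ has its conditional law given $(\tau_{i-1},\tau_i)$.

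The expected relative entropy of this law with respect to Haar measure is

$$I(U_i;\tau_i\mid\tau_{i-1})\le M\ln2+n\ln\frac2{1-\rho}.$$

The first term accounts for the memory. The second accounts for the state, which lies in a ball of radius $2/(1-\rho)$ and contains independent noise uniform on the unit ball. These bounds hold for every value of $\tau_0$.

Let $\mathcal D_j$ consist of the transcripts and the vectors $y$ from the first $j$ episodes. It determines the parameter played at the start of episode $j+1$. Put $s_j=\mathbb E[\xi_j-v\mid v,\mathcal D_j]$. Given $v$ and the past, the current transcript and matrices are independent of $(\xi_j,z_j)$. Lemma B.2 gives

$$\mathbb E\|s_j\|^2\le\mathcal I:=12+\frac{120\,h\kappa^{1/h}}D\Big(M\ln2+n\ln\frac2{1-\rho}\Big). \tag{10}$$

**Step 2: Information in the segment.** Given $v$, the $s_j$ are martingale differences. Later episodes depend on $\xi_i$ only through $(v,\mathcal D_i)$, so $\mathbb E[\xi_i-v\mid v,\mathcal D_j]=s_i$ for $i\le j$.

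The Gaussian posterior formula says that

$$\mathbb E\Big[v-\gamma^2\sum_{i\le j}(\xi_i-v)\ \Big|\ \xi_{1:j}\Big]=0.$$

Moreover, $\mathcal D_j$ is independent of $v$ given $\xi_{1:j}$. Hence $\mathbb E[v\mid\mathcal D_j]=\gamma^2\mathbb E[\sum_{i\le j}s_i\mid\mathcal D_j]$. Choosing $\gamma^2=d/(16N\mathcal I)$ gives, for all $j\le N$,

$$\mathbb E\big\|\mathbb E[v\mid\mathcal D_j]\big\|^2\le\gamma^4N\mathcal I=\gamma^2d/16. \tag{11}$$

**Step 3: Expected cost.** Given $U$ and $v$, the vector $Jy$ is Gaussian with mean $\mu=\sqrt\kappa JUv$. Its covariance $\Sigma$ satisfies $\operatorname{tr}\Sigma=2n$ and $\Sigma\mu=(1+\kappa)\mu$, both when $n\le d$ and when $n>d$. Completing the square gives

$$\mathbb E[c\mid U,v]=\frac{\beta\mu}{\sqrt n},\qquad \beta=\frac{\mathbb E[e^{-\|Jy\|^2/(2n)}\mid U,v]}{1+(1+\kappa)/n}\ge\frac1{3e}\,e^{-\|\mu\|^2/(2n)}.$$

The inequality uses Jensen's inequality and $\kappa\le n$.

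The scalar $\beta$ depends on $U$ only through $q=\|JUv\|^2/\|v\|^2$. By symmetry, for every fixed $\theta\in\mathbb R^d$,

$$\mathbb E[\langle c,JU\theta\rangle\mid v]=\alpha(v)\langle\theta,v\rangle,\qquad \alpha(v)=\sqrt{\kappa/n}\;\mathbb E[\beta q\mid v].$$

Spherical moments give $\mathbb Eq=n/D$ and $\mathbb Eq^2\le3(n/D)^2$. Jensen's inequality under the law weighted by $q$ gives $\mathbb E[qe^{-aq}]\ge(n/D)e^{-3an/D}$ for $a\ge0$. Therefore

$$\alpha(v)\ge\frac1{3e}\sqrt{\frac n{dD}}\;e^{-3\|v\|^2/(2d)}. \tag{12}$$

**Step 4: Regret.** The disturbances $w_i$ contribute equally to the learner and the comparator. If the learner starts an episode with $\theta$, its expected excess cost given $v$ and the past is

$$\rho^{h-1}\alpha(v)Z,\qquad Z=\|v\|-\langle\theta,v\rangle\in[0,2\|v\|].$$

We have $\mathbb E\|v\|\ge\gamma\sqrt{2d/\pi}$, and (11) gives $\mathbb E\langle\theta,v\rangle\le\gamma\sqrt d/4$. The event $\|v\|>8\gamma\sqrt d$ contributes at most $2\mathbb E\|v\|^2/(8\gamma\sqrt d)=\gamma\sqrt d/4$ to $\mathbb EZ$. Thus

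$$\mathbb E\big[Z\,\mathbf 1\{\|v\|\le8\gamma\sqrt d\}\big]\ge\gamma\sqrt d/4.$$

Since $N\ge d$ and $\mathcal I\ge12$, we have $\|v\|^2\le d/3$ whenever $\|v\|\le8\gamma\sqrt d$. By (12), each episode contributes $\Omega(\rho^{h-1}\gamma\sqrt{n/D})$.

By (10), $D\mathcal I=O(h\kappa^{1/h}(M+n+d))$. Summing over all episodes and using $k\ge(1+P)/3$ gives

$$\mathbb ER_P=\Omega\Big(k\rho^{h-1}\sqrt{\frac{Nnd}{D\mathcal I}}\Big)=\Omega\Big(\frac1h\sqrt{\frac{(1+P)TM_h}{M+n+d}}\Big).$$

Take $h=h^\star$. The remaining term $\Omega(\sqrt{(1+P)T})$ is the usual dynamic regret lower bound [16]. Use zero dynamics and costs $\pm\theta^{[1]}$ with independent random signs, and let the comparator choose the better sign on each of $k$ equal segments. The larger of the two bounds is at least half their sum. ∎

**Lower bound in Corollary 3.3.** For $h=1$, every state Jacobian in the construction is zero, and $M_1=d\min\{n,d\}$.

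## D PROOF OF THEOREM 3.4

Let $\mathcal B$ be the operator-norm unit ball in $\mathbb R^{n\times p}$.

**Lemma D.1.** *If a Borel set $\mathcal S\subseteq\mathcal B$ has at least a $2^{-M}$ fraction of its volume, then for independent uniform unit vectors $c\in\mathbb R^n$ and $v\in\mathbb R^p$,*

$$\mathbb E\sup_{B\in\mathcal S}c^\top Bv\ge2^{-M/(np)}/14.$$

*Proof.* By transposition, assume $n\ge p$. Replace $\mathcal S$ by its closed convex hull. Let $\omega_n\le(2\pi e/n)^{n/2}$ be the volume of the unit ball in $\mathbb R^n$.

A standard Gaussian $n\times p$ matrix has expected operator norm at most $\sqrt n+\sqrt p$. After division by $4\sqrt n$, it lies in $\mathcal B$ with probability at least $1/2$, and its density is at most $(8n/\pi)^{np/2}$. Hence

$$\big(\operatorname{vol}(\mathcal B)/\omega_n^p\big)^{1/(np)}\ge1/(8\sqrt e)\ge1/14.$$

Fix an orthonormal basis $v_1,\dots,v_p$ and put $w_j=\mathbb E_c\sup_{B\in\mathcal S}c^\top Bv_j$. Urysohn's inequality [3] states that a compact convex set $Q\subset\mathbb R^n$ has volume at most $\omega_n(\mathbb E_c\sup_{x\in Q}c^\top x)^n$. Therefore

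$$2^{-M}\operatorname{vol}(\mathcal B)\le\prod_j\operatorname{vol}(\mathcal Sv_j)\le\omega_n^p\prod_jw_j^n.$$

Apply the arithmetic–geometric mean inequality and average over a uniformly random basis. ∎

Consider $x_0=0$, $x_{t+1}=B_t\theta_t$, and costs $-c_t^\top x_t$. Draw the $c_t$ independently and uniformly from the unit sphere. Put $p=d-1$.

We construct the learner's run inductively, keeping $x_t=0$. Its memory at time $t$ determines $\theta_t$. Choose a $p$-dimensional subspace $V_t\perp\theta_t$. The matrices of norm at most one that vanish on $V_t^\perp$ form a copy of $\mathcal B$, and each of them gives $x_{t+1}=0$.

Partition these matrices by the next memory string, and let $\mathcal S_t$ be a cell of largest volume. Continue the run from that string. Then $V_t$ and $\mathcal S_t$ depend only on $c_0,\dots,c_t$. Every choice of matrices $B_t\in\mathcal S_t$ produces the same run, with total cost zero.

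Draw an independent uniform unit vector $v\in\mathbb R^d$. Its projection onto $V_t$ has a uniform direction, independent of its length. Its expected length is at least its expected squared length, which is $p/d\ge1/2$. Lemma D.1 gives

$$\mathbb E\sum_{t=0}^{T-2}\sup_{B\in\mathcal S_t}c_{t+1}^\top Bv\ge\frac{T-1}{28}\,2^{-M/(np)}.$$

Fix $v$ and the $c_t$ so that the sum is at least its expectation, and choose each $B_t$ sufficiently close to attaining its supremum. On this fixed instance the learner pays zero, while the constant parameter $v$ pays at most $-(T-1)2^{-M/(np)}/30$. ∎

## REFERENCES

[1] D. Achlioptas and F. McSherry. 2007. Fast computation of low-rank matrix approximations. *Journal of the ACM* 54, 2.

[2] L. P. Barnes, Y. Han, and A. Özgür. 2020. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* 21.

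[3] S. Artstein-Avidan, A. Giannopoulos, and V. Milman. 2015. *Asymptotic Geometric Analysis, Part I.* American Mathematical Society.

[4] F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson, and A. Steger. 2019. Optimal Kronecker-sum approximation of real time recurrent learning. In *ICML*.

[5] M. Göös, T. Pitassi, and T. Watson. 2017. Query-to-communication lifting for BPP. In *FOCS*.

[6] H. Klauck and D. Lim. 2019. The aBc problem and equator sampling Rényi divergences. arXiv:1912.11275.

[7] A. Kundu, P. Drineas, and M. Magdon-Ismail. 2017. Recovering PCA and sparse PCA via hybrid-$(\ell_1,\ell_2)$ sparse sampling of data elements. *Journal of Machine Learning Research* 18.

[8] Y. Lin, J. A. Preiss, E. Anand, Y. Li, Y. Yue, and A. Wierman. 2023. Learning-augmented control via online adaptive policy selection: No regret via contractive perturbations. Extended abstract.

[9] Y. Lin, J. A. Preiss, E. Anand, Y. Li, Y. Yue, and A. Wierman. 2023. Online adaptive policy selection in time-varying systems: No-regret via contractive perturbations. In *NeurIPS*. arXiv:2210.12320.

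[10] Y. Lin, J. A. Preiss, F. Xie, E. Anand, S.-J. Chung, Y. Yue, and A. Wierman. 2024. Online policy optimization in unknown nonlinear systems. In *COLT*. arXiv:2404.13009.

[11] D. Oktay, N. McGreivy, J. Aduol, A. Beatson, and R. P. Adams. 2021. Randomized automatic differentiation. In *ICLR*.

[12] B. Peng and A. Rubinstein. 2023. Near optimal memory-regret tradeoff for online learning. In *FOCS*.

[13] P. Raghavendra and N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*.

[14] C. Tallec and Y. Ollivier. 2018. Unbiased online recurrent optimization. In *ICLR*.

[15] R. J. Williams and D. Zipser. 1989. A learning algorithm for continually running fully recurrent neural networks. *Neural Computation* 1, 2, 270–280.

[16] L. Zhang, S. Lu, and Z.-H. Zhou. 2018. Adaptive online learning in dynamic environments. In *NeurIPS*.
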